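# Limits of the Network Flow Method for Uniform-Cost Task Allocation: The Exact Size Exponent of Linear Models on a Fixed Number of Nodes

Claude

*Autonomous unpublished manuscript*

Uniform-cost task allocation assigns $n$ tasks with arbitrary execution costs to $m$ computing nodes. Every pair of tasks pays $I_0$ if it shares a node and $c_0$ otherwise. For $I_0\ge c_0$, Yang showed that one flow network with $O(mn)$ edges solves the problem for all execution costs. We study the case $I_0<c_0$ for every fixed $m\ge2$, allowing any linear program whose constraints do not depend on the execution costs. We prove that (1) every exact program of this kind has $\Omega(n^{m-1})$ inequalities, with no complexity assumption, and (2) $O(n^{m-1}\log n)$ inequalities suffice. The lower bound extends to a tradeoff between size and additive error. It also holds for arbitrarily nearly uniform costs under which intranode communication is always the more expensive kind. Finally, for uniform communication costs and polynomially bounded integer data, we give an algorithm with running time $n^{0.921m+O(1)}$. For large $m$, this is less than the size of any exact program.

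## 1. Introduction

In a multicore cluster, placing two tasks on the same node does not make their communication free, since they compete for memory and must synchronize. The classical task allocation problem counts only execution and internode communication costs. Yang [1] added the intranode cost and called the result the new task allocation problem (NTAP).

In its uniform-cost version (UCNTAP), all pairs of tasks have the same intranode cost $I_0$ and the same internode cost $c_0$. For $I_0\ge c_0$, Theorem 3 of [1] reduces the UCNTAP to a convex cost flow problem on a small network. For $I_0<c_0$, the costs on that network become concave. The problem nevertheless remains polynomial for each fixed number $m$ of nodes, so NP-hardness does not exclude a different small network.

This raises two questions: (1) how large must a flow network, or any linear program, be when $I_0<c_0$, and (2) does a small model survive a slight loss of uniformity when intranode costs dominate? We show that the optimal size exponent jumps from $1$ to exactly $m-1$ as soon as $I_0$ falls below $c_0$. The same lower bound holds when the differences between intranode and internode costs take just two arbitrarily close positive values.

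Section 2 reviews earlier work and Section 3 defines linear models. The lower bounds are proved in Section 4. Section 5 gives matching models and a faster algorithm, and Section 6 concludes.

## 2. Related Work

Stone [2] solved the classical two-processor problem by a minimum cut. Fernandez de la Vega and Lamari [3] treated constant communication costs and gave exact polynomial algorithms for bounded $m$. The standard approach solves a flow problem for each of the $O(n^{m-1})$ load vectors. Balas's construction for unions of polyhedra [4] combines these into one linear program of size $O(n^m)$. We know of no smaller earlier program for general fixed $m$, and of no earlier lower bound for this problem with an exponent growing in $m$.

Lower bounds on the size of linear programs go back to Yannakakis [5] and Fiorini et al. [6]. We use the encoding-independent framework of [7, 8]. Exponential bounds are known for uncapacitated flow formulations of several polytopes [9] and for makespan scheduling with many machines [10]. Closest in spirit is the bound $n^{\Omega(k)}$ of Gajarský et al. [11] for independent sets of size $k^2$. It comes from the cut polytope and does not determine the exponent. Exact polynomial exponents need other arguments, such as the recent one for the spanning tree polytope [12].

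Several of our ingredients are borrowed. Our test functions come from the clique inequalities of the Boolean quadric polytope [13]. Almost linear hashing is familiar from 3SUM [14]. The averaging step follows Razborov's corruption method [15], as applied to approximate programs in [16]. The upper bounds use Goemans's relaxation of sorting networks [17] and Williams's reduction of binary constraints to triangles [18]. The difficulty particular to the UCNTAP is that a task choosing between two nodes responds only to the difference of their loads. Theorem 1 shows that functions of differences already force the full exponent.

## 3. Preliminaries

We identify tasks with $[n]=\{1,\dots,n\}$ and nodes with $[m]$. Throughout, $m\ge2$ is fixed and $k=m-1$. Hidden multiplicative constants depend only on $m$, while $O(1)$ in an exponent is an absolute constant.

An assignment $Z=(z_1,\dots,z_n)$ has load vector $x$, where $x_q=|\{i:z_i=q\}|$. Let $e_{iq}\ge0$, $c_{ij}$ and $I_{ij}$ be the execution, internode and intranode costs. The total cost is
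$$C_e(Z)=\sum_i e_{iz_i}+\sum_{i<j}c_{ij}+\sum_{i<j,\ z_i=z_j}(I_{ij}-c_{ij}).$$
The UCNTAP has $c_{ij}=c_0$ and $I_{ij}=I_0$ for all pairs. The nonuniform-cost problem is abbreviated NUCNTAP.

We also allow each task $i$ to be restricted to a nonempty list $L_i\subseteq[m]$. The lists are *rich* if there are disjoint sets $B_{pq}$, $p<q$, each of $\lfloor n/m^2\rfloor$ tasks, with $\{p,q\}\subseteq L_i$ for all $i\in B_{pq}$. The unrestricted lists $L_i=[m]$ of [1] are rich, and so are suitable lists of size two.

A *linear model* of size $R$ and gap $\Gamma\ge0$ consists of the following:

- a polyhedron $Q$ given by $R$ inequalities and any number of equations;
- a point $v(Z)\in Q$ for each assignment $Z$;
- an affine function $w_e$ for each table $e$ of execution costs.

These must satisfy
$$w_e(v(Z))=C_e(Z),\qquad \min_Q w_e\ge\min_Z C_e(Z)-\Gamma .$$
The model is *exact* if $\Gamma=0$. Both $Q$ and $v$ may depend on everything except $e$, and $w_e$ may depend on $e$ arbitrarily.

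This covers fractional flows in a network with fixed capacities and gains, at two inequalities per edge. Convex piecewise linear costs with fixed breakpoints are represented by parallel edges. In particular, the network of [1] gives an exact model of size $O(mn)$ when $I_0\ge c_0$.

For $I_0<c_0$, put $\lambda=(c_0-I_0)/2$. Then $C_e(Z)=\sum_i e_{iz_i}-\lambda|x|^2$ up to a constant, where $|\cdot|$ is the Euclidean norm. Measuring costs in units of $\lambda$, we work with
$$f_e(Z)=\sum_i e_{iz_i}-|x|^2 .$$
Negative $e_{iq}$ may be allowed, since adding a constant to all costs of one task shifts all assignments equally. A gap $\lambda\Delta$ for $C_e$ is a gap $\Delta$ for $f_e$, and we write
$$M=\frac{n}{\sqrt{1+\Delta}} .$$

## 4. Main Results

Section 4.1 proves a lower bound for a family of functions on a grid. Sections 4.2 and 4.3 transfer it to the UCNTAP and the NUCNTAP.

### 4.1. Analysis of Functions of Differences

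For a tuple $X=(X_1,\dots,X_k)$ of subsets of $[N]$ and for $y\in\mathbb Z^k$, let
$$g_X(y)=1-\sum_{p=1}^k\mathbf 1[y_p\in X_p]+\sum_{1\le p<q\le k}\mathbf 1[y_p-y_q\in X_p-X_q],$$
where $X_p-X_q=\{v-v':v\in X_p,\ v'\in X_q\}$. If exactly $j$ indices satisfy $y_p\in X_p$, then
$$g_X(y)\ge1-j+\binom j2=\frac{(j-1)(j-2)}2\ge0 .$$

**Theorem 1.** *For every $k\ge1$ there are constants $\rho,\gamma>0$ such that the following holds for all $N$. Let $\beta_0,\dots,\beta_R$ be nonnegative functions on $Y=[N]^k$. If every function $g_X+\rho$ is, on $Y$, a nonnegative linear combination of them, then $R+1\ge\gamma N^k$.*

*Proof.* Set
$$J=4(k+1),\quad K=4^{k^2J},\quad \eta=\frac1{16Kk^2},\quad A=\Big(\frac{96K}{\eta}\Big)^J,\quad \rho=\frac1{64K},\quad\gamma=\frac1{4A}.$$

(1) *Hashing the coordinates.* Choose $\theta,\sigma$ independently and uniformly in $[0,1)$. For an integer $v$, put $h(v)=\lfloor4\{\theta v+\sigma\}\rfloor\in\mathbb Z_4$, where braces denote the fractional part. This function has two properties.

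(H1) On a fixed set of $s$ integers, $h$ takes each of its four values at least $s/8$ times, except with probability at most $48/s$.

Indeed, values at distinct integers are uniform and pairwise independent. Each count therefore has mean $s/4$ and variance $3s/16$. By Chebyshev's inequality it falls below $s/8$ with probability at most $12/s$.

(H2) If $v-v'=w-w'$, then $h(v)-h(v')-h(w)+h(w')\ne2$ in $\mathbb Z_4$.

Before rounding, this alternating sum is a multiple of $4$. Rounding changes it by less than $2$.

For each $r\in[k]$, let $H_r:\mathbb Z\to\mathbb Z_4^J$ consist of $J$ copies of $h$, with all $kJ$ copies independent. The *signature* of $y\in Y$ is $(H_r(y_q))_{r,q\in[k]}$. Its *$p$-signature* is the part with $r\ne p$. There are $K$ possible signatures.

(2) *Constructing a function for each signature.* For a signature $b=(b_{rq})$, let $X_p$ be the set of $v\in[N]$ such that

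- $H_r(v)=b_{rp}$ for all $r\ne p$, and
- some entry of $H_p(v)-b_{pp}$ equals $2$.

Write $g_b$ for the resulting function $g_X$. Let $F_b$ be its zero set in $Y$, and let $G_b$ be the set of points with signature $b$. A point of $G_b$ has no coordinate $y_p$ in $X_p$, so $g_b\ge1$ on $G_b$. We claim:

($*$) If $y$ has the $p$-signature of $b$ and some entry of $H_p(y_p)-b_{pp}$ equals $2$, then $y\in F_b$.

For such a point, $y_p\in X_p$. For $r\ne p$ we have $H_r(y_r)=b_{rr}$, so $y_r\notin X_r$. It remains to show that all difference terms of $g_b(y)$ vanish.

Any two distinct indices can be named $r,q$ with $r\ne p$. Suppose that $y_r-y_q=v-v'$ with $v\in X_r$ and $v'\in X_q$. Since $H_r(y_q)=b_{rq}=H_r(v')$,
$$H_r(v)-H_r(v')-H_r(y_r)+H_r(y_q)=H_r(v)-b_{rr}.$$
The right side has an entry $2$, contrary to (H2). This proves ($*$).

(3) *Showing that large sets are usually balanced.* Call $U\subseteq Y$ *balanced* if
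$$|U\cap G_b|\le8|U\cap F_b|+\eta|U|\quad\text{for every signature }b. \tag{1}$$
We show that a fixed set $U$ of size $t\ge1$ is unbalanced with probability at most $At^{-3}$. This bound exceeds $1$ for $t<(2/\eta)^{k+1}$, so assume $t\ge(2/\eta)^{k+1}$.

Let $S=\lceil t^{1/(k+1)}\rceil$. A *$p$-transversal* is a set of $S$ points with distinct $p$th coordinates. Any set of more than $(S-1)^k$ points contains a $p$-transversal for some $p$. Hence, independently of the hash functions, we can partition $U$ into transversals and a remainder of size at most $t^{k/(k+1)}\le\eta t/2$.

Split each $p$-transversal into at most $K$ pieces according to $p$-signature. Call a piece *large* if it has at least $\eta S/(2K)$ points. The other pieces contain at most $\eta t/2$ points in total.

The pieces of a $p$-transversal depend only on the $H_r$ with $r\neq p$. Condition on these functions. A large piece $V$ *succeeds* if some component of $H_p$ takes each value on at least $|V|/8$ of the $p$th coordinates of $V$. By (H1), it fails with probability at most
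$$\Big(\frac{96K}{\eta S}\Big)^J\le At^{-4}.$$
There are at most $t/S$ transversals, each with at most $S$ pieces. Thus all large pieces succeed, except with probability at most $At^{-3}$.

Suppose that they all succeed, and fix $b$. If a large piece $V$ of a $p$-transversal meets $G_b$, then its points have the $p$-signature of $b$. By ($*$), at least $|V|/8$ of them lie in $F_b$. Summing over the large pieces gives (1).

(4) *Averaging over level sets.* Suppose that $R+1<\gamma N^k$. For each $j$, the level sets $\{y:\beta_j(y)>a\}$, $a\ge0$, are nested, so there is at most one of each size. Let $E$ be the union of all unbalanced level sets of all the $\beta_j$. By step (3),
$$\mathbb E|E|\le(R+1)\sum_{t\ge1}At^{-2}\le2A(R+1)<N^k/2 .$$
Fix hash functions with $|E|\le N^k/2$. For some $b$, the set $G=G_b\setminus E$ has at least $N^k/(2K)$ points.

Unbalanced level sets miss $G$, so every level set satisfies (1) with $G$ in place of $G_b$. Integrating over $a$ gives
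$$\sum_{y\in G}\beta_j(y)\le8\sum_{y\in F_b}\beta_j(y)+\eta\sum_{y\in Y}\beta_j(y).$$
This inequality passes to nonnegative combinations, and hence to $g_b+\rho$. That function is at least $1$ on $G$, equals $\rho$ on $F_b$, and is at most $2k^2$ everywhere. Therefore
$$\frac{N^k}{2K}\le(8\rho+2k^2\eta)N^k=\frac{N^k}{4K},$$
a contradiction. □

### 4.2. Lower Bound for the UCNTAP

**Theorem 2.** *For every $m\ge2$ there is a constant $\gamma_m>0$ with the following property. If $I_0<c_0$ and the lists are rich, then every linear model of the UCNTAP with size $R$ and gap $\lambda\Delta$ satisfies*
$$R+1\ge\gamma_m\Big(\frac n{\sqrt{1+\Delta}}\Big)^{m-1}.$$
*In particular, exact models have size $\Omega(n^{m-1})$.*

*Proof.* Take $\rho$ from Theorem 1 and put
$$s=\Big\lceil\sqrt{m(1+\Delta)/\rho}\Big\rceil,\qquad N=\Big\lfloor\frac{\lfloor n/m^2\rfloor}{2s}\Big\rfloor .$$
For bounded $M$, the theorem holds by choosing $\gamma_m$ small. We may therefore assume $N\ge1$ and $N=\Omega(M)$.

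(1) *Grouping the tasks.* In each $B_{pq}$, select $2N$ disjoint groups of $s$ tasks, to be run on $p$ or $q$. Tasks in one group will have identical execution costs. Give every other task one fixed node from its list, at cost $0$. All remaining placements receive a finite cost so large that no optimal assignment uses them.

The cost $f_e$ is concave in the number of tasks of one group placed on $p$. Hence some optimal assignment is *regular*: it avoids the large costs and splits no group.

In a regular assignment, let $N+d_{pq}$ groups of $B_{pq}$ lie on $p$. Put $d_{qp}=-d_{pq}$ and $D_p=\sum_{q\ne p}d_{pq}$. Then $x=a+sD$ for a fixed vector $a$, so
$$|x|^2=|a|^2+2s\sum_{p<q}(a_p-a_q)d_{pq}+s^2|D|^2. \tag{2}$$
We also use the identity
$$m\sum_{p<q}d_{pq}^2-|D|^2=\sum_{p<q<r}(d_{pq}+d_{qr}+d_{rp})^2. \tag{3}$$
On both sides, each $d_{pq}^2$ has coefficient $m-2$, and each product $d_{qp}d_{qr}$ with $p<r$ has coefficient $-2$.

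(2) *Encoding $g_X$ in the execution costs.* Given $X$, define
$$\varphi_{pm}(d)=-\mathbf 1[d\in X_p],\qquad \varphi_{pq}(d)=\mathbf 1[d\in X_p-X_q]\quad(p<q<m).$$
For all $p<q\le m$, let
$$F_{pq}(d)=2s(a_p-a_q)d+s^2\Big(md^2+\frac{\varphi_{pq}(d)}m\Big).$$
The second differences of $F_{pq}$ are at least $s^2(2m-2/m)>0$.

Give the $j$th group of $B_{pq}$ total execution cost $0$ on $q$ and $F_{pq}(j-N)-F_{pq}(j-N-1)$ on $p$. These costs increase with $j$. The groups of $B_{pq}$ therefore cost at least $F_{pq}(d_{pq})-F_{pq}(-N)$, with equality when the groups on $p$ form an initial segment.

By (2) and (3), there is a constant $\kappa=\kappa(X)$ such that every regular assignment satisfies
$$\frac{f_e(Z)-\kappa}{s^2}\ \ge\sum_{p<q<r}(d_{pq}+d_{qr}+d_{rp})^2+\frac1m\Big(1+\sum_{p<q}\varphi_{pq}(d_{pq})\Big), \tag{4}$$
with equality for initial segments.

If some triangle sum is nonzero, the right side is at least $1+(1-k)/m>0$. Otherwise $d_{pq}=y_p-y_q$, where $y_p=d_{pm}$ and $y_m=0$, and the right side equals $g_X(y_1,\dots,y_k)/m\ge0$. Thus $\min_Zf_e(Z)\ge\kappa$.

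For $y\in[N]^k$ and $y_m=0$, let $Z_y$ be the regular assignment with initial segments and $d_{pq}=y_p-y_q$. It does not depend on $X$, and
$$f_e(Z_y)=\kappa+\frac{s^2}m\,g_X(y). \tag{5}$$

(3) *Bounding the size of the model.* Since $\Delta\le\rho s^2/m$, the affine function $w_e-\kappa+\rho s^2/m$ is nonnegative on $Q$. By Farkas's lemma, it agrees on $Q$ with a nonnegative combination of the constant $1$ and the slacks of the $R$ inequalities.

Let $\beta_0=1$, and let $\beta_j(y)$ be the $j$th slack at $v(Z_y)$. By (5), every $g_X+\rho$ is a nonnegative combination of these functions. Theorem 1 gives $R+1\ge\gamma N^k=\Omega(M^{m-1})$. □

For example, a gap of $\varepsilon\lambda n^2$ with $\varepsilon\ge n^{-2}$ requires $R+1=\Omega(\varepsilon^{-(m-1)/2})$.

### 4.3. Lower Bound for the NUCNTAP

**Corollary 3.** *Let $0\le a<b$. Consider $2n$ unrestricted tasks, $n$ of each of two types, with $I_{ij}-c_{ij}=a$ within a type and $I_{ij}-c_{ij}=b$ between types. Every linear model with size $R$ and gap $(b-a)\Delta$ satisfies $R+1\ge\gamma_mM^{m-1}$.*

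*Proof.* Take a uniform instance with $n$ tasks and rich lists of size two. Let $\nu_q$ be the number of lists containing $q$.

Given two assignments $Z,Z'$ of this instance, with loads $x,x'$, place the $i$th task of the first type on $z_i$. Place the $i$th task of the second type on the node of $L_i$ other than $z'_i$. Large execution costs exclude all assignments not of this form.

The two types have loads $x$ and $\nu-x'$. Up to an affine function of $(x,x')$, the communication cost is
$$\frac a2\big(|x|^2+|x'|^2\big)-b\,x\cdot x'=\frac b2|x-x'|^2-\frac{b-a}2\big(|x|^2+|x'|^2\big).$$
Execution costs can cancel the affine part. For any $e$, they can thus be chosen so that the total cost is, up to a constant,
$$\frac{b-a}2\big(f_e(Z)+f_e(Z')\big)+\frac b2|x-x'|^2 .$$
The minimum is attained with $Z=Z'$, where the expression equals $(b-a)f_e(Z)$. Using only the points that represent pairs $(Z,Z)$ gives a model for $f_e$ of size $R$ and gap $\Delta$. Theorem 2 applies. □

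Theorem 4 of [1] asserts polynomial solvability whenever all $I_{ij}\ge c_{ij}$. This cannot hold unless $\mathrm P=\mathrm{NP}$, because $m=2$, $e=c=0$ and $I_{ij}\in\{0,1\}$ gives the maximum cut problem. The argument in [1] needs integral flows in a network with gains, which linear programming does not provide.

Corollary 3 shows unconditionally that, for fixed $m\ge4$ and large $n$, no other linear model of the same size $O(mn^2)$ is exact either. This holds even when all $I_{ij}-c_{ij}$ lie in $\{1,1+\varepsilon\}$, for any $\varepsilon>0$.

## 5. Discussing Solutions to the UCNTAP

We first show that the exponent in Theorem 2 is optimal. The idea is to enumerate only $m-2$ dimensions of the load vector and leave the last one to a sorting network.

**Theorem 4.** *For fixed $m\ge2$ and $I_0<c_0$, the UCNTAP has an exact linear model of size $O(n^{m-1}\log n)$.*

*Proof.* (1) *Separating one node.* Define $u=u(x)$ by $u_m=0$ and $u_q=x_q-(n-x_m)/k$ for $q\le k$. Then
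$$|x|^2=|u|^2+\psi(x_m),\qquad\psi(t)=t^2+(n-t)^2/k .$$
The vector $u$ is determined by the differences $x_q-x_k$ with $q<k$. It therefore ranges over a set $\mathcal Y$ of size $O(n^{m-2})$. For $y\in\mathcal Y$ we have $y\cdot u=y\cdot x$, and so
$$f_e(Z)+|u-y|^2=\sum_i(e_{iz_i}-2y_{z_i})+|y|^2-\psi(x_m). \tag{6}$$
Put $\delta_j=\psi(j-1)-\psi(j)$. By convexity, $\delta_1\ge\dots\ge\delta_n$.

(2) *Building the model.* Fix a network of $O(n\log n)$ comparators that sorts $n$ numbers into nonincreasing order [19]. For each $y\in\mathcal Y$, create a block with variables $\mu_y\ge0$ and $\xi_{yiq}\ge0$ for $q\in L_i$. Require $\sum_q\xi_{yiq}=\mu_y$ for all $i$, and $\sum_y\mu_y=1$. We read $\xi_{yiq}$ as $0$ for $q\notin L_i$.

Feed the $n$ values $\xi_{yim}$ into a copy of the network. As in [17], replace each comparator with inputs $\alpha,\alpha'$ by output variables $\alpha^+,\alpha^-$ satisfying
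$$\alpha^++\alpha^-=\alpha+\alpha',\qquad\alpha^+\ge\alpha,\qquad\alpha^+\ge\alpha'. \tag{7}$$
Call the final outputs $\sigma_{y1},\dots,\sigma_{yn}$. The objective is the sum over $y$ of
$$\mu_y\big(|y|^2-\psi(0)\big)+\sum_{i,q}(e_{iq}-2y_q)\xi_{yiq}+\sum_j\delta_j\sigma_{yj}. \tag{8}$$

Represent $Z$ in the block $y=u(x)$ by $\mu_y=1$, its indicator variables and the true comparator outputs. Set all other blocks to zero. By (6), the objective equals $f_e(Z)$. The size is $O(n^{m-2}\cdot n\log n)$.

(3) *Proving exactness.* Fix a feasible point and a block $y$. Let $b_1\ge\dots\ge b_n$ be the inputs of its network in sorted order. Attach weight $\delta_j$ to the input carrying $b_j$, and let the network sort the weights.

By (7), no comparator decreases the weighted sum of the values on the wires, since the larger weight moves to $\alpha^+$. At the end, output $j$ has weight $\delta_j$. Hence
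$$\sum_j\delta_j\sigma_{yj}\ge\sum_j\delta_jb_j .$$

If $\mu_y=0$, this shows that (8) is nonnegative. Otherwise, scale the block so that $\mu_y=1$ and draw $\theta$ uniformly from $[0,1)$. Put task $i$ on node $m$ if $\xi_{yim}>\theta$. If not, put it on $q\le k$ with probability proportional to $\xi_{yiq}$. Then
$$\Pr[z_i=q]=\xi_{yiq},\qquad\Pr[x_m\ge j]=b_j .$$
So (8) is at least the expectation of (6), which is at least $\min_Z f_e(Z)$. Undoing the scaling and summing over blocks proves exactness. □

The logarithm disappears if every task is barred from at least one node.

**Theorem 5.** *Let $m$ be fixed, $I_0<c_0$ and $M\ge1$. If all lists have size at most $\ell$, there is a linear model with gap $\lambda\Delta$ and size $O(M^{m-1}+nM^{\ell-1})$. For rich lists, the optimal size is therefore $\Theta(M^{m-1})$ whenever $M^{m-\ell}\ge n$. In particular, it is $\Theta(n^{m-1})$ for exact models with rich lists of size at most $m-1$.*

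*Proof.* For every $y\in\mathbb R^m$,
$$f_e(Z)+|x-y|^2=\sum_i(e_{iz_i}-2y_{z_i})+|y|^2. \tag{9}$$
Let $s=1+\lfloor\sqrt\Delta/m\rfloor$. Let $\mathcal Y$ consist of the vectors with coordinate sum $n$ whose first $k$ coordinates are multiples of $s$ in $[0,n]$. Then $|\mathcal Y|=O(M^{m-1})$. Rounding down gives, for each load vector $x$, some $y\in\mathcal Y$ with
$$|x-y|^2\le(k+k^2)(s-1)^2\le\Delta .$$

Fix $p_i\in L_i$ for each task. The profile $\pi_i(y)=(y_q-y_{p_i})_{q\in L_i}$ takes $O(M^{\ell-1})$ values on $\mathcal Y$. Use nonnegative variables $\mu_y$, $\xi_{i\pi q}$ and $\tau$, with
$$\sum_y\mu_y=1,\qquad\sum_{q\in L_i}\xi_{i\pi q}=\sum_{y:\ \pi_i(y)=\pi}\mu_y,\qquad\tau\le\Delta .$$
The objective is
$$\sum_y\mu_y\Big(|y|^2-2\sum_iy_{p_i}\Big)+\sum_{i,\pi,q}(e_{iq}-2\pi_q)\xi_{i\pi q}-\tau .$$

Represent $Z$ by the indicator variables of its rounded load $y$ and of its placements, together with $\tau=|x-y|^2$. By (9), the objective is $f_e(Z)$.

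Conversely, given a feasible point, draw $y$ from $\mu$. Then draw each $z_i$ with probabilities proportional to $\xi_{i,\pi_i(y),q}$. The objective plus $\tau$ is the expectation of (9). Hence the objective is at least $\min_Zf_e(Z)-\Delta$. The matching lower bounds follow from Theorem 2. □

Algorithms are not bound by the exponent $m-1$. Fix $\omega<3$ such that $d\times d$ matrices can be multiplied with $O(d^\omega)$ arithmetic operations; $\omega=2.376$ is admissible [20]. Consider a complete tripartite graph with parts of size at most $d$ and integer edge weights of absolute value at most $B$. By encoding weights as monomials, a minimum-weight triangle can be found in time $(B\log d)^{O(1)}d^\omega$. This standard fact is used as in [18].

**Theorem 6.** *Let $m$ be fixed and $I_0<c_0$, and suppose all costs are integers in $[0,U]$. The unrestricted UCNTAP can be solved in time $(Un)^{O(1)}n^{\alpha m}$, where*
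$$\alpha=1-\frac{3-\omega}{3(5-\omega)}.$$
*For $\omega=2.376$, we have $\alpha<0.921$.*

*Proof.* By (9), it suffices to minimize
$$\Phi(y)=|y|^2+\sum_i\min_q(e_{iq}-2y_q)$$
over an integer grid containing $\{0,\dots,n\}^m$, and then assign each task to a minimizing node.

Put $W=\lceil n^{1/(5-\omega)}\rceil$ and $r=\lceil(n+1)/W\rceil$. Divide $\{0,\dots,rW-1\}^m$ into $r^m$ boxes with $W$ points per side. In a box, the values of $e_{iq}-2y_q$ span an interval of length $2(W-1)$. Call a triple of nodes *active* if, for some task, its three intervals have a common point.

Given the task and the position of the box in one coordinate of the triple, each of the other two coordinates has at most two suitable positions. A given triple is thus active in at most a fraction $4n/r^2$ of the boxes. Disjoint triples involve disjoint coordinates, so $O(r^m(n/r^2)^j)$ boxes have $j$ disjoint active triples.

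In each box, take a maximal family of disjoint active triples, say $j$ of them. Enumerate the $W^{3j}$ values of their coordinates, and call the other nodes free.

For a given task, consider the least right endpoint among the intervals of the free nodes. A free node can attain the minimum only if its interval contains this point. By maximality, at most two do. Hence $\Phi$ is a sum of functions of at most two free coordinates.

Split the free coordinates into three nearly equal parts, with one vertex for each setting of a part. Minimizing $\Phi$ is then a minimum-weight triangle problem. After multiplication by $c_0-I_0$, the weights are integers of absolute value $O(Un^2)$. Up to a factor $(Un)^{O(1)}$, the total time is
$$\sum_{j\le m/3}r^m\Big(\frac n{r^2}\Big)^jW^{3j+\omega(m-3j)/3}=r^mW^{\omega m/3}\sum_{j\le m/3}\Big(\frac{nW^{3-\omega}}{r^2}\Big)^j .$$
By the choice of $W$, the last sum is $O(1)$ and $r^mW^{\omega m/3}=O(n^{\alpha m})$. □

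When $c_0-I_0=2m$, the execution costs in the proof of Theorem 2 can be taken to be integers of size $O(n^2)$. For large fixed $m$, these same instances can therefore be solved in less time than it takes to write down any exact linear model for them.

## 6. Conclusions

For a fixed number $m$ of nodes and $I_0<c_0$, we have proved that (1) exact linear models of the UCNTAP need size $\Omega(n^{m-1})$; (2) size $O(n^{m-1}\log n)$ suffices; and (3) instances with polynomially bounded integer costs can be solved in time $n^{0.921m+O(1)}$. The lower bound also holds for nearly uniform costs with $I_{ij}>c_{ij}$. For $m\ge3$, neither uniformity nor the condition $I_0\ge c_0$ can thus be dropped from the linear-size model of [1].

The lower bound does not cover methods that build their constraints from the execution costs, and its constants deteriorate quickly with $m$. Whether the factor $\log n$ is necessary for unrestricted lists and $m\ge3$ remains open.
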